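# Sensor Scheduling for Linear Systems: Steady-State Covariance Tracking at Every Information Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex relaxation of Kalman filter sensor scheduling produces a reference covariance by using sensors fractionally. We ask how closely an actual schedule can follow it. We consider time-invariant linear Gaussian systems with positive definite noise covariances and independent sensor noises.

Let a steady-state reference with a budget of $k$ sensors have log-determinant information rate $\iota$. We prove that some schedule with exactly $k$ sensors per step keeps the error covariance below $(2+\iota/k)^{O(2+\iota/k)}$ times the reference. This holds at every time if the initial covariance is at most that of the reference, and asymptotically otherwise. The factor depends on nothing else, and exponential dependence on $\iota/k$ is necessary. The result is an existence theorem, proved through a Kadison–Singer type argument.

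For references that are not in steady state, no such bound exists. With one sensor per step and a reference signal-to-noise ratio of at most $s<1$, a covariance tracking algorithm attains the approximation ratio $1/(1-s)$. Every smaller constant ratio is NP-hard, and for $s\ge1$ every constant ratio is NP-hard.

## 1 Introduction

### 1.1 Motivation and Prior Work

A Kalman filter that can read only a few sensors at each step must decide which ones to read. Exact methods search a tree of exponential size (Vitus et al., 2012). A common alternative is to allow fractional use of the sensors, solve a convex program, and round the solution (Joshi and Boyd, 2009).

Maity, Hartman and Baras (2021) interpret the fractional problem as one of *sensor design*. They treat its covariance trajectory as a reference, which the schedule should *track*. Their method works well in experiments. However, its sub-optimality bound contains the distance between the reference and the unknown optimal trajectory. It therefore leaves open whether any schedule stays close to the reference.

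In continuous time, arbitrarily fast switching attains the relaxed cost (Le Ny et al., 2011). In discrete time, periodic schedules approach the best *scheduled* cost (Zhao et al., 2014), but this does not compare that cost with the relaxation. Independent random schedules (Gupta et al., 2006) can have infinite expected cost for unstable systems. Guarantees for greedy selection depend on the conditioning of the system (Chamon et al., 2021), and concentration bounds depend on its dimension (Calle and Bopardikar, 2021). Siami et al. (2021) use spectral sparsification, including the Kadison–Singer theorem, to approximate one Gramian under an average budget.

For a single time step, rounding is well understood when the budget exceeds the dimension (Nikolov et al., 2019; Allen-Zhu et al., 2021) or the effective dimension (Dereziński et al., 2020). Hardness results are known for design-time sensor selection (Ye et al., 2021) and for experimental design under partition constraints (Bansal and Xu, 2026). None of these works bounds the cost of reading one sensor per step in a large, possibly unstable system with accurate sensors independently of its dimension and conditioning.

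### 1.2 Contribution of This Work

First, we show that every steady-state reference can be tracked, in every direction and at every time, within a factor that depends only on its information rate per sensor (Theorem 1). The rate need not be small. Hence the steady-state semidefinite program determines the optimal infinite-horizon cost up to that factor (Corollary 1). The exponent is optimal up to a logarithm. We do not give a polynomial-time construction of this schedule, and our absolute constant is very large.

Second, we show that the steady-state assumption cannot be dropped. For the finite-horizon problem with one sensor per step, we determine the exact approximability in terms of the signal-to-noise ratio $s$ of the reference. A modification of the tracking algorithm of Maity et al. attains $1/(1-s)$ for $s<1$ (Theorem 2). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has a better constant, and none has any constant for $s\ge1$ (Theorem 3).

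The main idea is to give each measurement a small weight when it arrives and to raise that weight as later data accumulate. Stationarity keeps all weights bounded below while no measurement is ever influential. We then round the sensors once, for all these changing weights simultaneously.

Section 2 states the problems. Section 3 treats steady-state references, Section 4 treats transient ones, and Section 5 concludes.

## 2 Problem Formulation

Consider the system and sensors

$$X_{t+1}=AX_t+W_t,\qquad Y^i_t=C^iX_t+V^i_t,\qquad i=1,\dots,N. \tag{1}$$

Here $X_t\in\mathbb R^n$, and the sensors may be vector valued. The vectors $X_0$, $W_t$, $V^i_t$ are independent and Gaussian, with positive definite covariances $\Sigma_0$, $\mathcal W$, $\mathcal V^i$. The matrix $A$ is arbitrary.

Put $R^i=(C^i)^\top(\mathcal V^i)^{-1}C^i$ and $R(\theta)=\sum_i\theta^iR^i$ for $\theta\ge0$. Using sensor $i$ with weight $\theta^i$ means dividing its noise covariance by $\theta^i$. For $P\succeq0$ define

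$$g(\theta,P)=(I+PR(\theta))^{-1}P,\qquad h(P)=APA^\top+\mathcal W .$$

A sequence $\theta=(\theta_t)$ gives the Kalman filter covariances

$$P_t(\theta)=g(\theta_t,P_{t|t-1}(\theta)),\qquad P_{t+1|t}(\theta)=h(P_t(\theta)),\qquad P_{0|-1}=\Sigma_0 .$$

Its costs are $J_T(\theta)=\sum_{t=0}^T\operatorname{tr}P_t(\theta)$ and $J_\infty(\theta)=\limsup_T J_T(\theta)/(T+1)$. Fix an integer budget $1\le k\le N$ and let $\Theta_k=\{\theta\in[0,1]^N:\sum_i\theta^i=k\}$.

**Problem 1 (Sensor scheduling).** Minimize $J_T(\sigma)$, or $J_\infty(\sigma)$, over *schedules*, that is, sequences $\sigma_t\in\Theta_k\cap\{0,1\}^N$.

**Problem 2 (Relaxed sensor design).** Minimize $J_T(\theta)$ over sequences $\theta_t\in\Theta_k$.

For $k=1$, Problem 2 is the semidefinite program of Maity et al. Its stationary counterpart is as follows.

**Problem 3 (Steady-state sensor design).** Minimize $\operatorname{tr}P^o$ subject to

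$$\theta\in\Theta_k,\qquad P^o=g(\theta,\Pi),\qquad \Pi=h(P^o),\qquad \Pi\succ0 .$$

We call any feasible pair $(\theta,\Pi)$ a *steady-state reference*. Its *information rate* is

$$\iota=\log\det(I+\Pi R(\theta))=\log\det\Pi-\log\det P^o .$$

This is twice the mutual information, in nats, between the state and one step of relaxed measurements, given the earlier ones.

We use standard properties of $g$. It is increasing in $P$ and decreasing in $\theta$, and $g(\theta/\rho,\rho P)=\rho\,g(\theta,P)$. Applying the gain that is optimal for $P$ to the prior $P'$ gives

$$g(\theta,P')\preceq g(\theta,P)+H(P'-P)H^\top,\qquad H=I-g(\theta,P)R(\theta); \tag{2}$$

see Vitus et al. (2012). For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_q$ is the Schatten $q$-norm.

## 3 Near-Optimal Sensor Schedule in Steady State

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $(\theta,\Pi)$ be a steady-state reference of (1) with budget $k$ and information rate $\iota$, and put $\beta=2+\iota/k$. Then there is a schedule $\sigma$ with exactly $k$ sensors per step such that, whenever $\Sigma_0\preceq\Pi$,*

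$$P_t(\sigma)\preceq\beta^{C_0\beta}\,P^o\qquad\text{for all }t\ge0 .$$

By monotonicity we may take $\Sigma_0=\Pi$. Each step offers finitely many choices, so by König's lemma it suffices to treat an arbitrary finite horizon $T$.

Write $X_u-\mathbb EX_u=\Phi_u\zeta$, where $\zeta$ is a standard Gaussian vector that generates the initial state and the process noise. For weights $v=(v_u^i)$, the posterior precision of $\zeta$ at time $t$ and the filter covariance are

$$Q_t(v)=I+\sum_{u\le t}\Phi_u^\top R(v_u)\Phi_u,\qquad P_t(v)=\Phi_tQ_t(v)^{-1}\Phi_t^\top . \tag{3}$$

Index the possible measurements by $e=(u,i)$. Let $\mathcal E_t=\{(u,i):0\le u\le t\}$ and $L_e=\theta^i\Phi_u^\top R^i\Phi_u$. For the constant sequence $\theta$, the chain rule for mutual information gives

$$Q_t(\theta)=I+\sum_{e\in\mathcal E_t}L_e,\qquad \log\det Q_t(\theta)=(t+1)\iota . \tag{4}$$

### 3.1 Sensor Design Problem

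We first design weaker sensors, each of which has small leverage at every time. Reweighting the rows of one matrix to cap their leverage is due to Cohen et al. (2015). What we need in addition is a lower bound on *every* weight. This is the only place where stationarity is used.

**Proposition 1.** *For every $\delta\in(0,1)$ there are numbers $c_i>0$ and weights $w_e(t)$, for $e\in\mathcal E_T$ and $0\le t\le T$, with the following properties.*

1. *The weight $w_{u,i}(t)$ is nondecreasing in $t$, equals $0$ for $t<u$, and lies in $[\delta,1]$ for $t\ge u$.*
2. *With $B_t=I+\sum_ew_e(t)L_e$, we have $w_{u,i}(t)\operatorname{tr}(L_{u,i}B_t^{-1})\le c_i$.*
3. *$\sum_ic_i\le(k+\iota)/\log(1/\delta)$.*

*Proof:* Fix $c\in(0,\infty)^N$ for now. For $w\ge0$ indexed by $\mathcal E_t$, put

$$B(w)=I+\sum_ew_eL_e,\qquad a_e(w)=\operatorname{tr}(L_eB(w)^{-1}),\qquad \Psi^t_{u,i}(w)=\min\Big\{1,\frac{c_i}{a_{u,i}(w)}\Big\},$$

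with $\Psi^t_e=1$ if $L_e=0$. The number $a_{u,i}(w)$ is the trace of $\theta^iR^i$ times the covariance of $X_u$ given the weighted measurements. It does not depend on the horizon used in (3), so $\Psi^t$ is defined for all $t\ge0$.

*Step 1: comparison.* The map $\Psi^t$ is continuous, positive and nondecreasing. For $\alpha>1$ we have $B(\alpha w)\prec\alpha B(w)$, so $\Psi^t(\alpha w)<\alpha\Psi^t(w)$ in every coordinate. As in Yates (1995), this implies

$$w\le\Psi^t(w)\ \text{ and }\ w'\ge\Psi^t(w')\quad\Longrightarrow\quad w\le w'. \tag{5}$$

Indeed, if $\alpha=\max_ew_e/w'_e>1$, then $w\le\Psi^t(\alpha w')<\alpha w'$, a contradiction.

By Brouwer's theorem and (5), $\Psi^t$ has exactly one fixed point $w(t)\in(0,1]^{\mathcal E_t}$. Uniqueness and compactness show that it is continuous in $c$. Extend it by zero outside $\mathcal E_t$. Property 2 holds, with equality whenever $0<w_{u,i}(t)<1$.

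*Step 2: weights grow with time.* Discarding the measurements of time $t+1$ increases every $a_e$. So the restriction $w'$ of $w(t+1)$ to $\mathcal E_t$ satisfies $w'\ge\Psi^t(w')$. By (5), $w(t)\le w(t+1)$.

*Step 3: arrival weights decrease with time.* Let $\omega_i(t)=w_{t,i}(t)$. Define $w'_{u,i}=w_{u+1,i}(t+1)$ on $\mathcal E_t$.

The weights at time $0$ are at most $1$. Given those measurements, $X_1$ therefore has covariance at least $h(g(\theta,\Pi))=\Pi$. The system is time invariant, and posterior covariances increase with the initial covariance. Hence $a_{u+1,i}(w(t+1))\ge a_{u,i}(w')$, which gives $w'\le\Psi^t(w')$. By (5), $w'\le w(t)$. In particular,

$$\omega_i(t+1)\le\omega_i(t). \tag{6}$$

*Step 4: the information budget.* By the Cauchy–Binet formula, $\det B(w)$ is a polynomial with nonnegative coefficients. So $\log\det B(w)$ is convex in the variables $\log w_e$, and its partial derivatives in these variables are $w_ea_e(w)$. For $w(t)\le w'\le1$, where $w'$ may have further nonzero coordinates, it follows that

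$$\log\det B(w')-\log\det B(w(t))\ \ge\sum_{(u,i)\in\mathcal E_t}c_i\log\frac{w'_{u,i}}{w_{u,i}(t)} .$$

Here we used the equality case of property 2; coordinates with $w_e(t)=1$ contribute nothing.

Fix any $T'$. Apply the inequality with $w'=w(t+1)$ for $t<T'$, and with $w'=1$ on $\mathcal E_{T'}$ for $t=T'$. Summing and using (4),

$$\sum_{u=0}^{T'}\sum_ic_i\log\frac1{\omega_i(u)}\le(T'+1)\iota .$$

By (6), the inner sum is nondecreasing in $u$. Letting $T'\to\infty$ therefore gives

$$\sum_ic_i\log\frac1{\omega_i(u)}\le\iota\qquad\text{for every }u. \tag{7}$$

*Step 5: choice of $c$.* Let $c_*=k/(N\log(1/\delta))$. The map

$$c\mapsto\big(\max\{c_*,\ \delta\,a_{T,i}(w(T))\}\big)_{i\le N}$$

is continuous and bounded on $[c_*,\infty)^N$. By Brouwer's theorem it has a fixed point.

At that point $\omega_i(T)\ge\delta$ for all $i$, with equality if $c_i>c_*$. Step 2 and (6) now give property 1. Finally, (7) gives $\sum_ic_i\le Nc_*+\iota/\log(1/\delta)$, which is property 3. $\blacksquare$

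### 3.2 Sensor Scheduling Problem

A measurement whose weight grows from $\delta$ to $1$ enters the precision matrix about $\log(1/\delta)$ times. A rounding theorem that charges linearly for these appearances would cancel the gain in property 3. We therefore use a higher-rank form of the Kadison–Singer theorem of Marcus, Spielman and Srivastava (2015).

Kathuria (2026b) proves a higher-rank signing theorem, and Bansal (2027) presents the bound $O(\sqrt{\varepsilon\log 2r})$ for rank $r$. The next lemma is a Schatten-norm version, which we prove in full. Its strategy, a spectral potential with a concave reserve and a trace argument, follows the recent constructive proofs of Kadison–Singer (Ezeunala and Jiang, 2026; Kathuria, 2026a; Bansal, 2027). We claim no novelty for it.

**Lemma 1.** *Let $q\ge2$ be an integer. Let finitely many symmetric matrices satisfy $\pm H_j\preceq D_j$, $\sum_jD_j\preceq I$ and $\|D_j\|_q\le\varepsilon$. Then there are signs $\xi_j$ with*

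$$\sum_j\xi_jH_j\preceq6\sqrt{(q+3)\varepsilon}\;I .$$

*Proof:* We may assume $D_j\ne0$ for all $j$. Put $c=9(q+3)$ and $\psi(x)=\sqrt{1-x^2}$. For $x_j\in[-1,1]$ and real $r_j,u$, define

$$M=uI-\sum_j(x_jH_j+r_jD_j),\qquad Y_j=M^{-1/2}D_jM^{-1/2},\qquad \nu_j=\|Y_j\|_q .$$

Fix $\tau>0$ and minimize $u+\tau\operatorname{tr}M^{-1}$ subject to $M\succ0$ and

$$r_j\ge c\,\psi(x_j)\,\nu_j\qquad\text{for all }j. \tag{8}$$

The point $x=0$, $r_j=\sqrt{c\varepsilon}$, $u=2\sqrt{c\varepsilon}$ is feasible. On the feasible set $r\ge0$ and $u>-1$, so sublevel sets are compact. Choose a minimizer with as many coordinates $x_j=\pm1$ as possible.

We show that all its coordinates are $\pm1$. Then $\sum_jx_jH_j\preceq uI$ with $u\le2\sqrt{c\varepsilon}+O(\tau)$, and letting $\tau\to0$ proves the lemma.

Suppose that $m\ge1$ coordinates are fractional. Increasing $M$ decreases every $\nu_j$, and lowering $r_j$ strictly decreases $\operatorname{tr}M^{-1}$. So (8) holds with equality. Moreover, each fractional $j$ satisfies

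$$r_j<1-|x_j| . \tag{9}$$

Otherwise we could move $x_j$ to a nearest endpoint and set $r_j=0$ without decreasing $M$. From now on only $u$ and the fractional pairs $(x_j,r_j)$ vary, sums run over those $j$, and $\psi_j=\psi(x_j)$.

*Derivatives.* Move $(x,r)$ to $(x,r)+s(y,z)$ with $u$ fixed, and put

$$E=M^{-1/2}\sum_j(y_jH_j+z_jD_j)M^{-1/2}.$$

Then $\nu_j(s)^q=\operatorname{tr}[(Y_j(I-sE)^{-1})^q]$. Its first derivative at $0$ is $q\operatorname{tr}(Y_j^qE)$. Its second derivative is

$$2q\operatorname{tr}(Y_j^qE^2)+q\sum_{l=1}^{q-1}\operatorname{tr}(Y_j^lEY_j^{q-l}E)\le q(q+1)\operatorname{tr}(Y_j^qE^2).$$

The inequality follows in an eigenbasis of $Y_j$ from $\lambda^l\mu^{q-l}+\mu^l\lambda^{q-l}\le\lambda^q+\mu^q$.

Let $\Xi_j=Y_j^q/\nu_j^{q-1}$, which has trace $\nu_j$. Concavity of the $q$-th root and the Cauchy–Schwarz inequality give

$$\nu_j'=\operatorname{tr}(\Xi_jE),\qquad \nu_j''\le(q+1)\operatorname{tr}(\Xi_jE^2),\qquad (\nu_j')^2\le\nu_j\operatorname{tr}(\Xi_jE^2). \tag{10}$$

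The first two derivatives of $\operatorname{tr}M^{-1}$ are $\operatorname{tr}(M^{-1}E)$ and $2\operatorname{tr}(M^{-1}E^2)$.

*Multipliers.* Every $\nu_j$ has a strictly negative derivative in $u$. So the Mangasarian–Fromovitz condition holds, and (8) has multipliers $a_j\ge0$. Put $\Gamma=\tau M^{-1}+c\sum_ja_j\psi_j\Xi_j$. Stationarity of the Lagrangian $\mathcal L$ in $r_j$ reads

$$a_j=\operatorname{tr}(\Gamma Y_j)>0. \tag{11}$$

The Jacobian of the constraints with respect to $r$ is $U-I$, where $U_{ij}=c\psi_i\operatorname{tr}(\Xi_iY_j)\ge0$. By (11), $a^\top U<a^\top$, so $U$ has spectral radius below $1$. The constraint gradients are thus linearly independent. The second-order necessary condition gives $\mathcal L''\ge0$ for all $(y,z)$ satisfying

$$z_j=-c\,\frac{x_j\nu_j}{\psi_j}\,y_j+c\,\psi_j\nu_j' . \tag{12}$$

*A direction of negative curvature.* Write $|y|^2=\sum_ja_j\nu_jy_j^2$, likewise for $z$, and let $\mathcal Q(y,z)=\operatorname{tr}(\Gamma E^2)$. We have $\psi''=-\psi^{-3}$ and

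$$2|\psi'(x_j)y_j\nu_j'|\le\frac{\nu_jy_j^2}{2\psi_j^3}+\frac{2\psi_j(\nu_j')^2}{\nu_j}.$$

Together with (10) and $\psi_j\le1$, this yields

$$\mathcal L''\le-\tfrac c2|y|^2+(q+3)\,\mathcal Q(y,z). \tag{13}$$

If $\pm K\preceq Y_j$, then $K=Y_j^{1/2}JY_j^{1/2}$ with $\|J\|\le1$, so $K^2\preceq\nu_jY_j$. By (11), the coefficients of $y_j^2$ and $z_j^2$ in $\mathcal Q$ are therefore at most $a_j\nu_j$.

Thus $\mathcal Q$ is a positive semidefinite form on $\mathbb R^{2m}$ with trace at most $2m$ relative to $|y|^2+|z|^2$. Fewer than $m$ of its eigenvalues exceed $2$. Since (12) consists of $m$ equations, it has a nonzero solution with $\mathcal Q\le2(|y|^2+|z|^2)$.

Equality in (8), together with (9), gives

$$c\,|x_j|\nu_j/\psi_j=r_j|x_j|/\psi_j^2\le\tfrac12,\qquad c\,\psi_j\nu_j^2=r_j^2/(c\psi_j)\le1/c .$$

So (10) and (12) imply $|z|\le\frac12|y|+\sqrt{\mathcal Q/c}$. As $c\ge16$, this forces $|z|\le|y|$. Hence $y\ne0$ and $\mathcal Q\le4|y|^2$. Now (13) gives $\mathcal L''<0$, a contradiction. $\blacksquare$

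We next control all times with one signing. Let $Z_e\succeq0$ be finitely many matrices. Let each $w_e(t)$, $0\le t\le T$, be nondecreasing with values in $\{0\}\cup[\delta,1]$. For $x\ge0$, put

$$B_t(x)=I+\sum_ex_ew_e(t)Z_e .$$

Fix an integer $q\ge2$ with

$$1+\log(1/\delta)\le2^q . \tag{14}$$

**Lemma 2.** *Let $f=(e,e')$ range over disjoint pairs of indices, and let $\alpha>0$. Suppose every paired index $e$ satisfies $x_e\ge\alpha$ and $\alpha w_e(t)\operatorname{tr}(Z_eB_t(x)^{-1})\le\varepsilon$ for all $t$. Then there are signs $\xi_f$ such that*

$$S_t=\alpha\sum_{f=(e,e')}\xi_f\big(w_e(t)Z_e-w_{e'}(t)Z_{e'}\big)$$

*satisfies $\pm S_t\preceq14\,((q+3)\varepsilon)^{1/4}B_t(x)$ for all $t$.*

*Proof:* Let time run from $-1$ to $T$, with $w_e(-1)=0$ and $S_{-1}=0$. Write $B_t=B_t(x)$, $\Delta_{-1}=B_{-1}=I$, and $\Delta_t=B_t-B_{t-1}$. All quantities at time $-2$ are zero.

*Step 1: a Hardy inequality.* For any vectors $m_s$, put $y_s=B_s^{-1}m_s$. Then

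$$y_t^\top B_ty_t+\sum_{s\le t}y_s^\top\Delta_sy_s\le2\sum_{s\le t}y_s^\top(m_s-m_{s-1}). \tag{15}$$

This follows by telescoping, using $2y_s^\top B_{s-1}y_{s-1}\le y_s^\top B_{s-1}y_s+y_{s-1}^\top B_{s-1}y_{s-1}$.

For a sequence of vectors $b=(b_s)$, define

$$F_tb=B_t^{-1}\sum_{s\le t}\Delta_s^{1/2}b_s,\qquad G_tb=\sum_{s\ge t}B_s^{-1}\Delta_s^{1/2}b_s .$$

By (15) and Cauchy–Schwarz, the operator $b\mapsto(\Delta_t^{1/2}F_tb)_t$ has norm at most $2$. Its adjoint is $b\mapsto(\Delta_t^{1/2}G_tb)_t$. Therefore

$$\sum_tF_t^\top\Delta_tF_t\preceq4I,\qquad\sum_tG_t^\top\Delta_tG_t\preceq4I . \tag{16}$$

For $s\le t$ we also have

$$F_sF_t^\top=B_t^{-1},\qquad 0\preceq G_sG_t^\top=\sum_{r\ge t}B_r^{-1}\Delta_rB_r^{-1}\preceq2B_t^{-1}. \tag{17}$$

In the last sum, the term $r=t$ is at most $B_t^{-1}$, and each later term is at most $B_{r-1}^{-1}-B_r^{-1}$.

*Step 2: repeated appearances are nearly orthogonal.* Put $d_e(t)=w_e(t)-w_e(t-1)$. For a paired index $e$, let

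$$K_e^F=\alpha\sum_td_e(t)F_t^\top Z_eF_t,\qquad K_e^G=\alpha\sum_td_e(t)G_t^\top Z_eG_t .$$

Let $K$ be either matrix. By (17) and (14),

$$\operatorname{tr}K\le2\varepsilon\sum_{t:\,w_e(t)>0}\frac{d_e(t)}{w_e(t)}\le2\varepsilon\big(1+\log(1/\delta)\big)\le2\varepsilon\cdot2^q .$$

The norm of $K_e^F$ equals that of the Gram matrix with blocks $\alpha\sqrt{d_e(s)d_e(t)}\,Z_e^{1/2}F_sF_t^\top Z_e^{1/2}$, and likewise for $K_e^G$. By (17), each nonzero block has norm at most

$$2\varepsilon\,\frac{\sqrt{d_e(s)d_e(t)}}{w_e(\max\{s,t\})}.$$

The scalar case of Step 1, with $w_e(t)$ in place of $B_t$, shows that the triangular matrix $\big(\sqrt{d_e(s)d_e(t)}/w_e(t)\big)_{s\le t}$ has norm at most $2$. Adding its transpose gives $\|K\|\le8\varepsilon$. Hence

$$\|K\|_q\le\|K\|^{1-1/q}(\operatorname{tr}K)^{1/q}\le16\varepsilon .$$

*Step 3: one signing.* For $f=(e,e')$, let

$$M_f=\alpha\sum_tG_t^\top\big(d_e(t)Z_e-d_{e'}(t)Z_{e'}\big)F_t,$$

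$$H_f=\begin{bmatrix}0&M_f\\M_f^\top&0\end{bmatrix},\qquad D_f=\begin{bmatrix}K_e^G+K_{e'}^G&0\\0&K_e^F+K_{e'}^F\end{bmatrix}.$$

Then $\pm H_f\preceq D_f$ and $\|D_f\|_q\le64\varepsilon$. Since $\alpha\sum_{e\text{ paired}}d_e(t)Z_e\preceq\Delta_t$, (16) gives $\sum_fD_f\preceq4I$. Lemma 1, applied to $H_f/4$ and $D_f/4$, provides signs for which

$$\mathcal M:=\sum_f\xi_fM_f=\sum_rG_r^\top(S_r-S_{r-1})F_r\quad\text{satisfies}\quad\|\mathcal M\|\le\eta:=96\sqrt{(q+3)\varepsilon}.$$

*Step 4: all times.* Fix $t$ and a vector $v$ with $v^\top B_tv=1$. Let $b_s=\Delta_s^{1/2}v$ for $s\le t$, and $b_s=0$ otherwise. Then $\|b\|=1$, and $F_rb=v$ for $r\le t$.

Put $y_s=B_s^{-1}S_sv$. For $s\le t$, the $s$-th component of $\mathcal Mb$ is $\Delta_s^{1/2}y_s$. Thus $\sum_{s\le t}y_s^\top\Delta_sy_s\le\eta^2$.

Now apply (15) with $m_s=S_sv$. Since $\pm(S_s-S_{s-1})\preceq\Delta_s$, Cauchy–Schwarz gives

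$$v^\top S_tB_t^{-1}S_tv\le2\sum_{s\le t}y_s^\top(S_s-S_{s-1})v\le2\eta .$$

So $\|B_t^{-1/2}S_tB_t^{-1/2}\|\le\sqrt{2\eta}\le14((q+3)\varepsilon)^{1/4}$. $\blacksquare$

We pass from signs to schedules by rounding one binary digit at a time, as in Lovász et al. (1986).

**Proposition 2.** *Partition the indices into groups. Let $x$ have entries in $[0,1]$ and an integer sum on each group. Assume (14), and suppose that*

$$w_e(t)\operatorname{tr}(Z_eB_t(x)^{-1})\le\varepsilon:=10^{-11}/(q+3)$$

*for all $t$ and all $e$ with $0<x_e<1$. Then there is a $0$–$1$ vector $\hat x$ with the same group sums such that $B_t(\hat x)\succeq\frac12B_t(x)$ for all $t$.*

*Proof:* Replace $x$ by a nearby dyadic vector $x'$ with the same group sums and the same integer entries, such that $B_t(x')\succeq\frac34B_t(x)$ for all $t$.

Suppose the entries of the current vector $x'$ are multiples of $2^{-j}$, with $j\ge1$, and that $B_t(x')\succeq\frac12B_t(x)$. Each group contains an even number of odd multiples. Pair them within their groups. Lemma 2 applies to $x'$ with $\alpha=2^{-j}$ and with $2^{1-j}\varepsilon$ in place of $\varepsilon$.

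For each pair, add $\xi_f\alpha$ to $x'_e$ and subtract it from $x'_{e'}$. The entries stay in $[0,1]$ and become multiples of $2^{1-j}$. Group sums and integer entries do not change. Each new $B_t(x')$ is at least $1-\eta_j$ times the old one, where $\eta_j=14(2^{1-j}10^{-11})^{1/4}$.

Since $\sum_{j\ge1}\eta_j<\frac14$, we retain $B_t(x')\succeq\frac9{16}B_t(x)$ throughout. The procedure therefore continues until the vector is integral. $\blacksquare$

*Proof of Theorem 1:* Set

$$q=2\lceil\log_2\beta\rceil+44,\qquad\varepsilon=10^{-11}/(q+3),\qquad\log(1/\delta)=2\beta/\varepsilon .$$

Then (14) holds, and $\log(4/\delta)\le C_0\beta\log\beta$ for an absolute constant $C_0$. Proposition 1 gives weights $w_e(t)$ and numbers $c_i$ with $\sum_ic_i\le k\varepsilon/2$. Hence there is $p\in\Theta_k$ with

$$p^i\ge\min\{1,\ \theta^i/2+c_i/\varepsilon\}\qquad\text{for all }i .$$

For $e=(u,i)$, put $x_e=p^i$ and $Z_e=L_e/p^i$. Group the indices by $u$. Then $B_t(x)=B_t$. If $p^i<1$, then $w_e(t)\operatorname{tr}(Z_eB_t^{-1})\le c_i/p^i\le\varepsilon$. Proposition 2 therefore gives a schedule $\sigma^i_u=\hat x_{u,i}$ with $k$ sensors per step.

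Since $p^i\ge\theta^i/2$, we have $w_e(t)Z_e\preceq2\Phi_u^\top R^i\Phi_u$. Also $w_e(t)=0$ for $u>t$. Thus, for every $t\le T$,

$$2Q_t(\sigma)\succeq B_t(\hat x)\succeq\tfrac12B_t\succeq\tfrac\delta2\,Q_t(\theta).$$

By (3), $P_t(\sigma)\preceq(4/\delta)P^o$. $\blacksquare$

The last display compares the precision of the whole trajectory. The same schedule therefore tracks every smoothing and prediction covariance of the reference within the same factor.

### 3.3 Optimality Guarantees

**Corollary 1.** *Let $(\theta,\Pi)$ be optimal for Problem 3, with information rate $\iota$, and put $\beta=2+\iota/k$. For every $\Sigma_0\succ0$,*

$$\operatorname{tr}P^o\le\inf_\sigma J_\infty(\sigma)\le\beta^{C_0\beta}\operatorname{tr}P^o .$$

*Proof:* For the upper bound, take the schedule of Theorem 1. Let $\Pi_t$ and $\Pi'_t$ be its predicted covariances, started from $\Pi$ and from $\Sigma_0$. The $\Pi_t$ are bounded, so $\mathcal W\succeq\lambda\Pi_t$ for some $\lambda\in(0,1]$ and all $t$.

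If $\Pi'_t\preceq(1+\kappa)\Pi_t$ with $\kappa\ge0$, the filtered covariances satisfy the same inequality, and

$$\Pi'_{t+1}\preceq(1+\kappa)\Pi_{t+1}-\kappa\mathcal W\preceq(1+(1-\lambda)\kappa)\Pi_{t+1}.$$

So the bound of Theorem 1 holds from any $\Sigma_0$, up to a factor that tends to $1$ geometrically.

The lower bound is the usual averaging argument; compare Le Ny et al. (2011). The map

$$f(Q)=h(Q^{-1})^{-1}=\mathcal W^{-1}-\mathcal W^{-1}A(Q+A^\top\mathcal W^{-1}A)^{-1}A^\top\mathcal W^{-1}$$

is increasing, concave and bounded on $Q\succ0$. Let $J_\infty(\sigma)<\infty$. The matrices $P_t(\sigma)^{-1}=f(P_{t-1}(\sigma)^{-1})+R(\sigma_t)$ are bounded. Let $(\bar Q,\bar\theta)$ be a limit point of the time averages of $(P_t(\sigma)^{-1},\sigma_t)$.

Jensen's inequality gives $\bar Q\succ0$, $\operatorname{tr}\bar Q^{-1}\le J_\infty(\sigma)$ and $\bar Q\preceq f(\bar Q)+R(\bar\theta)$. The iterates of $Q\mapsto f(Q)+R(\bar\theta)$ increase from $\bar Q$ to a fixed point. Its inverse is feasible for Problem 3 and has trace at most $J_\infty(\sigma)$. $\blacksquare$

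**Remark 1 (Exponential dependence is necessary).** Let $n=N=2k$, $A=0$ and $\mathcal W=I$. Let sensor $i$ read coordinate $i$ with precision $2\gamma$. The optimal reference has $\theta^i=\frac12$, $P^o=I/(1+\gamma)$ and $\iota=2k\log(1+\gamma)$. Every schedule leaves $k$ coordinates unread at each step. Its cost is therefore at least $\frac12e^{\iota/(2k)}\operatorname{tr}P^o$.

**Remark 2 (I.i.d. schedules do not suffice).** Let $k=1$, $n=N\ge2$, $A=e^{1/n}I$ and $\mathcal W=wI$. Let sensor $i$ read coordinate $i$ with unit noise. The uniform reference has $\iota\to2$ as $w\to0$, so Theorem 1 gives an absolute constant for small $w$. Under any i.i.d. schedule, some sensor has probability at most $1/n$. The expected variance of its coordinate diverges, because $(1-1/n)e^{2/n}>1$.

## 4 Transient References

We now take $k=1$ and a finite horizon, as Maity et al. do. Let $\theta$ be feasible for Problem 2, with covariances $P^o_t$ and $P^o_{t|t-1}$. Define its signal-to-noise ratio by

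$$s_t=\operatorname{tr}\big(R(\theta_t)P^o_{t|t-1}\big),\qquad s(\theta)=\max_ts_t .$$

The information rate $\log\det(I+P^o_{t|t-1}R(\theta_t))$ at step $t$ is at most $s_t$.

### 4.1 Covariance Tracking by Dynamic Programming

Suppose $s(\theta)<1$ and put $\rho=1/(1-s(\theta))$. Let $\mathbf e_i$ be the $i$-th unit vector, and define

$$p_t^i=\theta_t^i\big(1-s_t+\operatorname{tr}(R^iP^o_{t|t-1})\big),\qquad H_t^i=I-g(\mathbf e_i,\rho P^o_{t|t-1})R^i .$$

Each $p_t$ is a probability vector. It favors sensors with a large innovation variance, as proportional volume sampling does (Nikolov et al., 2019). The algorithm below replaces the Frobenius distance of Maity et al. by a trace weighted with a backward recursion.

**Algorithm 1 (Weighted Covariance Tracking).**

1. Set $\Lambda_T=I$. Going backward, compute $\Gamma_t=\sum_ip_t^i(H_t^i)^\top\Lambda_tH_t^i$ and $\Lambda_{t-1}=I+A^\top\Gamma_tA$.
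2. Set $P_{0|-1}=\Sigma_0$. For $t=0,\dots,T$, choose a sensor $i$ minimizing $\operatorname{tr}\big(\Lambda_tg(\mathbf e_i,P_{t|t-1})\big)$, and update the filter.

**Theorem 2.** *If $k=1$ and $s(\theta)<1$, Algorithm 1 uses polynomially many arithmetic operations and returns a schedule with*

$$J_T(\sigma)\le\frac{J_T(\theta)}{1-s(\theta)} .$$

*Proof:* Put $P=\rho P^o_{t|t-1}$. The matrix inversion lemma gives

$$g(\mathbf e_i,P)\preceq P-\frac{PR^iP}{1+\operatorname{tr}(R^iP)},\qquad g(x,P)\succeq P-PR(x)P .$$

Since $p^i_t\ge(\theta^i_t/\rho)(1+\operatorname{tr}(R^iP))$, it follows that

$$\sum_ip^i_t\,g(\mathbf e_i,P)\preceq P-PR(\theta_t/\rho)P\preceq g(\theta_t/\rho,P)=\rho P^o_t .$$

Let $E_t=P_t(\sigma)-\rho P^o_t$. The minimum in step 2 is at most the average under $p_t$. By (2),

$$\operatorname{tr}(\Lambda_tE_t)\le\operatorname{tr}\big(\Gamma_t(P_{t|t-1}(\sigma)-\rho P^o_{t|t-1})\big).$$

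As $\rho\ge1$, the right side is at most $0$ for $t=0$. For $t\ge1$ it is at most $\operatorname{tr}((\Lambda_{t-1}-I)E_{t-1})$. Summing over $t$ gives $\sum_t\operatorname{tr}E_t\le0$. $\blacksquare$

The proof applies unchanged to time-varying system and sensor matrices.

### 4.2 Sharpness of the Guarantee

**Theorem 3.** *Fix $s>0$ and $\rho>1$ with $\rho(1-s)<1$. Consider the finite-horizon instances of (1) with $k=1$ and scalar sensors in which every optimal solution of Problem 2 has $s(\theta)\le s$. On these instances, approximating the optimal cost of Problem 1 within a factor $\rho$ is NP-hard. Moreover, some of them satisfy $\min_\sigma J_T(\sigma)>\rho\min_\theta J_T(\theta)$.*

Taking $s=1$ gives an unbounded gap at an information rate of at most $1$ per step. So Theorem 1 has no analogue for transient references.

We reduce from Label Cover. An instance is a $\Delta$-regular bipartite graph with $m$ vertices and label sets of constant size. Each edge $e$ carries a map $\pi_e$ from left labels to right labels. Write $\pi_{e,a}=\pi_e$ at its left endpoint $a$, and let $\pi_{e,a}$ be the identity at its right endpoint. A labeling satisfies $e$ if the two images agree.

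For every $\eta>0$, it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most an $\eta$ fraction of the edges (Arora et al., 1998; Feige, 1998; Raz, 1998).

We may also assume that there are distributions $\mu_a$ on the labels whose two images agree on every edge. To see this, start from Feige's clause–variable game, in which each clause has three distinct variables and each variable occurs five times. Three copies of each clause and five of each variable make the graph regular without changing its value.

Give each variable a uniform value. Give each clause a uniform assignment among the four with an odd number of true literals. These distributions are consistent, and so are their products under parallel repetition. By repeating an even number of times and taking disjoint copies, we make $\Delta$ and $m$ perfect squares, with $m$ as large as we wish.

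*Proof of Theorem 3:* Choose a rational square $\gamma\in(0,s)$ with $1+\gamma\rho>\rho$. The iterates of $c\mapsto1+\gamma c$, started at $1$, exceed $\rho$ after some number $d$ of steps. Choose a rational $\eta>0$ so small that the recursion

$$c_0=1,\qquad\frac1{c_{j+1}}=2\eta+\frac1{1+\gamma c_j} \tag{18}$$

gives $c_d-\eta>\rho(1+2\eta)$. Take a Label Cover instance for this $\eta$ with $\gamma+1/(m\eta)<s$.

*Step 1: a model with a constant state.* Place independent Gaussian variables on a tree of depth $d$. Each internal variable $x$ has one child $z_{e,b}$ for every edge $e$ and right label $b$. Leaves have variance $1$, and internal variables have variance $1/\eta$. The tree has polynomial size.

Each internal $x$ receives a block of $m$ consecutive time steps, one per vertex $a$. Children receive their blocks before their parent. At step $(x,a)$ there is a sensor for each label $\ell$ of $a$. It measures

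$$\frac{\chi_a}{\sqrt m}\,x+\sqrt{\frac\gamma\Delta}\sum_{e\ni a}z_{e,\pi_{e,a}(\ell)}$$

in unit noise, where $\chi_a=1$ on the left and $\chi_a=-1$ on the right. We duplicate sensors so that all steps offer the same number.

Let $v_x$ be the variance of $x$ at the end of its block, with $v_x=1$ for leaves. At the start of the block, $x$ and its children are still independent. Taking a Schur complement of their precision matrix gives, for any relaxed schedule,

$$\frac1{v_x}=\eta+\min_\zeta\Bigg[\sum_{a,\ell}\theta_{a,\ell}\Big(\frac{\chi_a}{\sqrt m}+\sqrt{\frac\gamma\Delta}\sum_{e\ni a}\zeta_{e,\pi_{e,a}(\ell)}\Big)^2+\sum_{e,b}\frac{\zeta_{e,b}^2}{v_{z_{e,b}}}\Bigg]. \tag{19}$$

The choice $\zeta=0$ shows that $v_x\ge v_*:=1/(1+\eta)$.

*Step 2: consistent choices.* If $\theta_{a,\cdot}=\mu_a$, the terms of (19) that are linear in $\zeta$ cancel on each edge. Then $v_x=v_*$ for every internal $x$. The same holds for the schedule given by a labeling that satisfies all edges.

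*Step 3: inconsistent choices.* Suppose every labeling satisfies at most an $\eta$ fraction of the edges. A schedule defines a labeling $(\ell_a)$ in the block of $x$. Let $f_a$ be the fraction of satisfied edges at $a$. Suppose all children of $x$ have $v_z\ge c$, and put $\tau=\gamma c/(1+\gamma c)$.

For each unsatisfied edge $e$ and each of its endpoints $a$, set

$$\zeta_{e,\pi_{e,a}(\ell_a)}=-\chi_a\tau/\sqrt{m\gamma\Delta}.$$

These coordinates are distinct. Set all others to zero. The bracket in (19) is then at most

$$\frac1m\sum_a(1-\tau+\tau f_a)^2+\frac{\tau^2}{\gamma c}\le\eta+(1-\tau)^2+\frac{\tau^2}{\gamma c}=\eta+\frac1{1+\gamma c}.$$

Here we used $(1-\tau+\tau f)^2\le(1-\tau)^2+f$ for $f\in[0,1]$. By induction and (18), every schedule has $v_{\rm root}\ge c_d$.

*Step 4: conversion to the form (1).* Let $\mathbf z$ be the vector of all $n_0$ tree variables. Fix a rational square $\omega\in(0,\eta/n_0]$ and a small $\epsilon>0$, both of polynomial bit length. Choose positive diagonal matrices $D_t$ such that, for all relaxed schedules, the cost of estimating $D_t\mathbf z$ at each time $t$ is within $\epsilon/2$ of

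$$v_{\rm root}+\omega\sum_{x\text{ internal},\ x\ne\rm root}v_x . \tag{20}$$

For this, give each internal variable the entry $1$ or $\sqrt\omega$ at the end of its block, and make all other entries tiny.

Now take a state with $T+1$ blocks of size $n_0$. Initially, block $0$ holds $D_0\mathbf z$ and the others are zero. Let $A$ send block $t$ to block $t+1$ through $D_{t+1}D_t^{-1}$. On block $t$, let $C^i$ be the $i$-th sensor of step $t$ multiplied by $D_t^{-1}$. Without process noise, this time-invariant system reproduces the model above.

Finally, add $\epsilon'I$ to $\Sigma_0$ and set $\mathcal W=\epsilon'I$. All covariances and all matrices $H$ in (2) have norm at most $2^{\rm poly}$. By monotonicity and (2), some $\epsilon'=2^{-\rm poly}$ changes every cost and every $s_t$ by at most $\epsilon/2$. So $J_T$ is within $\epsilon$ of (20).

*Step 5: conclusion.* By Step 2 and $v_x\ge v_*$, every optimal relaxed schedule has $v_x\le v_*+2\epsilon/\omega\le1$ for all internal $x$, provided $\epsilon$ is small. Covariances decrease within a block. Therefore

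$$s_t\le\gamma+1/(m\eta)+\epsilon\le s .$$

The relaxed optimum is always at most $1+2\eta$. In the satisfiable case, so is the optimal scheduled cost. In the other case, every schedule costs at least $c_d-\eta>\rho(1+2\eta)$. This proves both statements. $\blacksquare$

## 5 Conclusion

For a time-invariant system, every steady-state reference can be tracked under a hard per-step budget, within a factor that depends only on its information rate per sensor. For transient references and one sensor per step, the worst-case gap is exactly $1/(1-s)$ for $s<1$ and is unbounded for $s\ge1$. A weighted tracking rule attains this ratio, and improving it is NP-hard.

Two questions about the steady state remain open. One is whether the logarithm in the exponent of Theorem 1 can be removed, which would match Remark 1 up to a constant. The other is whether such a schedule can be found in polynomial time.
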